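# Approximation Schemes for the Multilevel p-Median Problem in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multilevel facility location with arbitrary opening costs and a separate bound on the number of open facilities at every level. When the clients have bounded doubling dimension, we give a deterministic polynomial-time approximation scheme in two settings: equal transportation rates with linear penalties, and arbitrary nonincreasing rates without penalties. The number of levels is part of the input, and no bound is violated.

**Keywords:** Multilevel facility location problem · p-median problem · Doubling metric · Local search · Approximation scheme

## 1 Introduction

A distribution network is built in tiers, and its planner is usually told how many shops, warehouses and plants may be opened. This leads to the *multilevel p-median problem*.

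The input consists of a set $\mathcal D$ of $n$ clients and disjoint nonempty facility sets $\mathcal F^1,\dots,\mathcal F^k$ with union $\mathcal F$, all in a metric space with distance $d$. Facility $i$ has an opening cost $f_i\ge0$, and client $j$ has a penalty $q_j\in[0,\infty]$. Level $\ell$ has an integer bound $p_\ell\ge1$ and a transportation rate $w_\ell$, where $w_1\ge\dots\ge w_k>0$. A path $\pi=(i_1,\dots,i_k)$ has one facility from each level and serves $j$ at cost
$$c_{j\pi}=w_1d(j,i_1)+\sum_{\ell=2}^k w_\ell\, d(i_{\ell-1},i_\ell).$$
We may open at most $p_\ell$ facilities of level $\ell$. Each client then uses a path of open facilities or pays its penalty. The total of the opening, connection and penalty costs is to be minimized. "Without penalties" means that every $q_j$ is infinite.

With equal rates and no bounds, this is the $k$-level facility location problem. Aardal et al. [1] gave a 3-approximation for it, and Krishnaswamy and Sviridenko [15] proved a lower bound of 1.61. Byrka et al. [4] treated linear penalties for fixed $k$. For arbitrary $k$, Li, Xu, Du and Wu [16] obtained the ratios 3 for linear and 3.314 for submodular penalties. Decreasing rates appear in the hierarchical placement problem of Guha et al. [10]. Bounds on all levels were studied by Ortiz-Astorquiza et al. [18], who analyzed a greedy heuristic for the profit version. For equal rates, the path reduction of Ageev et al. [2] leads to a single-level problem, but it loses a factor of 3.

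Much more is known for one level. In general metrics, the thresholds are $1+2/e$ for the median problem [17] and $1.463\ldots$ for facility location [11, 17]. Approximation schemes exist in the plane [3], in Euclidean spaces of fixed dimension [7], and in doubling metrics [6, 9]. Driemel et al. [8] allow only the clients to be of low dimension. We know of no published scheme for the multilevel p-median problem with arbitrary $k$. One obstacle is that the problem has $k$ hard global constraints, and a dynamic program that counts facilities at every level has exponentially many states.

We remove this obstacle. Suppose that the clients have bounded doubling dimension; the facilities are unrestricted. For every fixed $\varepsilon>0$, we compute in polynomial time a $(1+\varepsilon)$-approximate solution that obeys all $k$ bounds, in each of two cases:

- the rates are equal and the penalties are arbitrary, which is the linear-penalty model of [16] with bounds added;
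- the rates are arbitrary and nonincreasing, and there are no penalties.

The exponent of the running time is large, but it depends only on $\varepsilon$ and the dimension. We do not cover penalties combined with unequal rates.

Section 2 treats the first case, together with rates of bounded ratio. Section 3 removes the restriction on the ratio. Section 4 shows that no such scheme is possible on a line if the penalty is a submodular function given by a value oracle. It shows the same, unless P = NP, if a bound may count only some facilities of its level.

All finite data are rational. Euclidean distances may be rounded up to a fine grid, which keeps the triangle inequality and keeps the dimension bounded. The doubling dimension is at most $\dim$ if every ball in $\mathcal D$ is covered by $2^{\dim}$ balls of half the radius. We use only the following consequence.

**Packing bound.** For $R\ge r>0$, a set of clients of diameter at most $R$ with pairwise distances greater than $r$ has at most $(4R/r)^{\dim}$ members.

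## 2 Multilevel p-Median Problem with Linear Penalties or Comparable Rates

In this section $w_1/w_k\le W$ for a constant $W\ge1$, and either $W=1$ or there are no penalties. We divide all costs by $w_1$, so that $1/W\le w_\ell\le w_1=1$. Let $y_i$, $x_{j\pi}$ and $z_j$ indicate opening, connection and rejection. The problem is the integer program

$$
\begin{aligned}
\min\ &\sum_i f_iy_i+\sum_{j,\pi}c_{j\pi}x_{j\pi}+\sum_j q_jz_j\\
\text{s. t. }&\sum_\pi x_{j\pi}+z_j\ge1 &&\forall j\in\mathcal D,\\
&\sum_{\pi\ni i}x_{j\pi}\le y_i &&\forall j\in\mathcal D,\ i\in\mathcal F,\\
&\sum_{i\in\mathcal F^\ell}y_i\le p_\ell &&\ell=1,\dots,k,\\
&x,y,z\text{ binary}.
\end{aligned}
$$

Denote its optimum by $\mathrm{OPT}$. Fix a rational $\varepsilon\in(0,1/50]$. A *constant* may depend on $\varepsilon$, $W$ and $\dim$, but not on $k$. Put
$$H=\lceil 6W/\varepsilon\rceil,\qquad \kappa=\varepsilon2^{-H},\qquad C=\big\lceil(8W2^H/\varepsilon)^{\dim}\big\rceil,\qquad A=2W/\kappa .$$

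We build solutions from small trees. A *piece* of height $h\le k$ is a rooted tree whose nodes are labelled with facilities. Its root has level $h$, the children of a node of level $\ell$ have level $\ell-1$, and all leaves have level 1. Labels may repeat. The piece is a *trunk* if $h=k$ and a *feeder* otherwise.

An edge from a node $i$ to its parent $i'$ of level $\ell$ has length $w_\ell d(i,i')$. For a leaf $i$ of a piece $T$, let $\lambda_T(i)$ be the length of its path to the root. Define
$$t_T(j)=\min_{i\text{ leaf}}\big(d(j,i)+\lambda_T(i)\big)+\kappa\max_{i\text{ leaf}}\lambda_T(i).$$
The last term is a small surcharge. It ensures that a piece which some client uses cheaply has small diameter.

A *design* $X$ is a multiset of pieces. It offers client $j$ two kinds of *routes*:

- a trunk $K\in X$, at cost $t_K(j)$;
- a triple $(T,u,K)$, where $T\in X$ is a feeder of height $h$ with root $i$, $u$ is any client and $K\in X$ is a trunk, at cost $t_T(j)+w_{h+1}d(i,u)+t_K(u)$.

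Let $g_X(j)$ be the least cost of a route, and $a_X(j)$ the least cost of a route of the first kind. Let $f(X)$ be the total opening cost of all nodes, and $n_\ell(X)$ the number of nodes of level $\ell$, both counted with multiplicity. Set
$$\operatorname{cost}(X)=f(X)+\sum_j\min\{q_j,g_X(j)\}.$$
The design is *feasible* if $n_\ell(X)\le p_\ell$ for all $\ell$. Designs have the following properties.

*Property 1.* The functions $t_T$, $a_X$ and $g_X$ are 1-Lipschitz on $\mathcal D$ whenever they are finite.

*Property 2.* If a route of $j$ has cost $x$ and trunk $K$, then $t_K(j)\le Wx$. Hence $a_X\le Wg_X$.

*Property 3.* Every facility in a piece of that route is within distance $Ax$ of $j$.

*Property 4.* The pieces of that route contain a path $\pi$ with $c_{j\pi}\le x$.

Property 1 is the triangle inequality. A route travels a distance at most $W$ times its cost, and the same holds for each part of it. This and Property 1 give Property 2. It also places the root of each piece within $Wx$ of $j$. By the surcharge, the other nodes are within $Wx/\kappa$ of that root, which gives Property 3.

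For Property 4, follow $T$ to its root. Then move directly to the node of level $h+1$ on the best path of $u$ in $K$, and continue along that path. The shortcut does not increase the cost, because all skipped edges have rate at least $w_{h+1}$.

By Property 4, opening the facilities of a feasible design $X$ gives a solution of cost at most $\operatorname{cost}(X)$. The first lemma is an approximate converse.

**Lemma 1.** *One can compute in polynomial time a list $\mathcal T$ of pieces, each with at most $C$ leaves, such that some feasible design $Y$ of at most $|\mathcal F|$ pieces from $\mathcal T$ has $\operatorname{cost}(Y)\le(1+7\varepsilon)\mathrm{OPT}$. The list contains a trunk with one leaf. If $W=1$, it contains only trunks.*

*Proof.* Take an optimal solution. If it serves no client, let $Y$ be empty. Otherwise give each open facility below level $k$ a parent, namely its successor on a cheapest open continuation to level $k$. Every served client $j$ then has a cheapest path that follows parents. Its cost $o_j$ is 1-Lipschitz in $j$. These paths form disjoint trees, which we treat separately.

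Choose $\theta\in\{0,\dots,H-1\}$ uniformly. Let $\tau_j$ be the largest number $2^{\theta+mH}$, $m\in\mathbb Z$, that is at most $o_j$. If $o_j=0$, let $\tau_j=0$. Then
$$\tau_j\le o_j\le2^H\tau_j,\qquad \mathbb E\,\tau_j\le 2o_j/H .$$

A *band* consists of the clients of one tree that have the same value $\tau$. Its diameter is at most $2W2^H\tau$, because all its paths end at the same root. In each band choose a maximal set of *leaders* with pairwise distances greater than $\varepsilon\tau$. There are at most $C$ leaders, and only one if $\tau=0$.

The paths of the leaders in the lowest band form a trunk $K$. For each further band, take the union of its leaders' paths and delete the nodes that lie on paths of leaders from lower bands. The remaining components are feeders with at most $C$ leaves. All pieces obtained are disjoint parts of the optimal solution. So they form a feasible design with at most $|\mathcal F|$ pieces and no larger opening cost.

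Consider a leader $j'$ in a band with value $\tau$. Any piece from this band or a lower one has surcharge at most $\kappa2^H\tau=\varepsilon\tau$. If the band is the lowest, then $t_K(j')\le o_{j'}+\varepsilon\tau$.

Otherwise let $v$ be the first deleted node on the path of $j'$, and let $u$ be a leader of the lowest band. Clients in lower bands have cost less than $\tau$. Thus $v$ and $u$ are both within $W\tau$ of the root, and $d(v,u)\le2W\tau$. Send $j'$ through its feeder, then to $u$ instead of $v$, and then through $K$. If $v$ has level 1, omit the feeder and use Property 1. The route costs at most $o_{j'}+2W\tau+\tau+2\varepsilon\tau$.

Every served client $j$ has a leader in its band within distance $\varepsilon\tau_j$. It therefore has a route of cost at most
$$o_j+(3W+4\varepsilon)\tau_j ,$$
whose expectation is at most $(1+5\varepsilon)o_j$. Some $\theta$ thus gives a design of cost at most $(1+5\varepsilon)\mathrm{OPT}$. If $W=1$, Property 2 lets us discard all feeders.

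It remains to restrict the pieces to a short list. A piece with at most $C$ leaves splits, at its leaves, root and branching nodes, into fewer than $2C$ chains. We select chains by the usual rounding for constrained shortest paths [12].

Fix two end facilities and a possible edge length $\Delta$. Keep only edges of length at most $\Delta$, and round their lengths up to multiples of $\varepsilon\Delta/k$. No rounding is needed if $\Delta=0$. For each of the $O(k^2/\varepsilon)$ rounded totals, compute by dynamic programming a chain of least opening cost. Taking $\Delta$ to be the longest edge of a given chain shows that some computed chain has the same ends, no larger opening cost, and at most $1+\varepsilon$ times its length.

Let $\mathcal T$ consist of all pieces with at most $C$ leaves that are assembled from computed chains, keeping only trunks if $W=1$. The list has polynomial size. Replacing the chains in our design preserves every $n_\ell$ and multiplies route costs by at most $1+\varepsilon$. Finally, $(1+5\varepsilon)(1+\varepsilon)\le1+7\varepsilon$. ∎

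Next we split the difference between two designs into small exchanges. The lemma extends the random partition of Friggstad, Rezapour and Salavatipour [9] for one level. Their ideas of layering by scale, keeping certain facilities together, and balancing the parts all appear in the proof.

**Lemma 2.** *There is a constant $M$ with the following property. Let $X$ and $Y$ be designs with the same positive number of trunks, and let $B$ be a multiset contained in both. Assume that there are no penalties or no feeders. Then the pieces of $X\setminus B$ and $Y\setminus B$, regarded as distinct objects, can be partitioned into groups such that:*

1. *each group has at most $M$ pieces, and as many trunks from $X$ as from $Y$;*
2. *if $X_P$ is obtained from $X$ by replacing its pieces in group $P$ with those of $Y$ in $P$, then*
$$\sum_P\big(\operatorname{cost}(X_P)-\operatorname{cost}(X)\big)\le(1+\varepsilon)\operatorname{cost}(Y)-(1-\varepsilon)\operatorname{cost}(X).$$

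*Proof.* The case $X=Y=B$ is trivial. Put $\eta=\varepsilon/(74AW)$ and fix $\zeta>0$. For every client fix a best route in $X$ and one in $Y$. Denote their costs by $x_j$ and $y_j$, and put $L_j=x_j+y_j+\zeta$.

Client $j$ *uses* the at most four pieces on these routes. By Property 3, two users $j,j'$ of one piece satisfy
$$d(j,j')\le A(L_j+L_{j'}).\tag{1}$$
A piece used by $j$ is *dispensable* for $j$ if it has a user $j'$ with $L_{j'}\le\eta L_j$. Otherwise it is *essential* for $j$.

*Two nets.* Scan the clients in nondecreasing order of $L_j$. Add $j$ to $N_0$ unless a member of $N_0$ is within distance $2AL_j$. Separately, add $j$ to $N_1$ unless a member of $N_1$ is within distance $\eta L_j$. Put $N=N_0\cup N_1$.

By (1), different members of $N_0$ use different pieces. Moreover, every piece used by $j\in N_0$ is essential for $j$. Otherwise the piece has a user $j'$ with $L_{j'}\le\eta L_j$. Some member of $N_0$ scanned before $j$ is within $2AL_{j'}$ of $j'$. That member is within $AL_j+3AL_{j'}\le2AL_j$ of $j$, a contradiction.

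*Random classes.* Cut the real line into intervals of length $H'=\eta^{-1}\ln(1/\eta)$, with a uniformly random shift. Members of $N$ whose values $\ln L_j$ lie in one interval form a *layer*.

For a layer with largest value $L^*$, put $R=2\cdot24^{\dim}AL^*/\eta$. Choose a maximal set of centers in the layer with pairwise distances greater than $R$, and order it. Draw a radius uniformly from $[R,2R]$, and assign each member to the first center within that radius. This divides the layer into *classes*.

A class has diameter at most $4R$. Its members from any one net are more than $\eta L^*e^{-H'}$ apart. By the packing bound, every class has constant size.

Suppose that one piece is essential for both $u,v\in N$. Then $\eta\le L_u/L_v\le1/\eta$, so $u$ and $v$ lie in different layers with probability at most $\eta$. If they lie in one layer, (1) gives $d(u,v)\le\eta R/24^{\dim}$. Only centers within $3R$ of $u$ can separate them. There are at most $24^{\dim}$ such centers, and each separates them with probability at most $d(u,v)/R$. Hence
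$$\Pr[u\text{ and }v\text{ lie in different classes}]\le2\eta.\tag{2}$$

*Parts and groups.* If a piece outside $B$ is essential for some member of $N$, assign it to one such member, preferring a member of $N_0$. This choice is made before the classes are drawn. The pieces assigned to one class form a *part*. Each unassigned piece outside $B$ forms a part by itself. Parts have at most a constant number $M_0$ of pieces.

The imbalance of a part is its number of trunks from $Y$ minus its number from $X$. The imbalances sum to zero, so the parts can be ordered with all partial sums in $[-M_0,M_0]$. If there are more than $2M_0+1$ parts, two of the first $2M_0+2$ partial sums agree. Thus some nonempty set of at most $2M_0+1$ parts has imbalance zero. Make it a group, remove it, and repeat. This proves (1) of the statement with $M=M_0(2M_0+1)$.

*Route costs.* Let $Z=X_P$ for any group $P$. For $j\in N_0$, all pieces outside $B$ that $j$ uses lie in one part. So $Z$ contains one of its two routes, and $g_Z(j)\le L_j$. The construction of $N_0$ and Properties 1 and 2 now give, for every client,
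$$g_Z(j)\le3AL_j,\qquad a_Z(j)\le3AWL_j.\tag{3}$$

Let $T$ be dispensable for $j$, as witnessed by $j'$. All leaves of $T$ are within $AL_{j'}$ of $j'$. Therefore every client $v$ satisfies
$$a_Z(v)\le d(v,j')+a_Z(j')\le t_T(v)+4AW\eta L_j.$$
Apply this with $v=j$ if the first piece of a route of $j$ is dispensable. Apply it with $v=u$ if only the trunk of a route $(T,u,K)$ is dispensable. We obtain the following fact.

> If $Z$ contains those pieces of the $X$-route of $j$ that are essential for $j$, then $g_Z(j)\le x_j+4AW\eta L_j$. The same holds for the $Y$-route, with $y_j$ in place of $x_j$.

For a client $j$, choose $\nu\in N_1$ with $L_\nu\le L_j$ and $d(j,\nu)\le\eta L_j$. Call $j$ *good* if one group $P_j$ contains all pieces outside $B$ that are essential for $\nu$. If there are no such pieces, any group will do. By (2), $j$ is good with probability at least $1-8\eta$.

For good $j$, the fact above applied to $\nu$, together with Property 1, gives
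$$g_{X_{P_j}}(j)\le y_j+6AW\eta L_j,\qquad g_{X_P}(j)\le x_j+6AW\eta L_j\quad(P\ne P_j).$$

Let $\Delta_j$ be the sum, over all groups, of the change in $\min\{q_j,g(j)\}$. Suppose first that $x_j,y_j<q_j$. At most two groups contain pieces of the $X$-route of $j$, and no other group increases its cost. If $j$ is good, then $\Delta_j\le y_j-x_j+18AW\eta L_j$. In any case (3) gives $\Delta_j\le6AL_j\le y_j-x_j+7AL_j$. Consequently
$$\mathbb E\,\Delta_j\le y_j-x_j+74AW\eta L_j=y_j-x_j+\varepsilon L_j.$$

In the remaining cases $q_j$ is finite, so each route is a single trunk. If $y_j\ge q_j$, at most one group increases the cost of $j$, and to at most $q_j$. If $x_j\ge q_j>y_j$, no group increases it, and the group containing its trunk in $Y$ lowers it to at most $y_j$. That trunk is outside $B$, since $y_j<x_j$. In both cases
$$\Delta_j\le\min\{q_j,y_j\}-\min\{q_j,x_j\}.$$

The changes in opening cost sum to $f(Y)-f(X)$. Hence some partition satisfies the claimed inequality up to an additive $\varepsilon n\zeta$. There are finitely many partitions and $M$ does not depend on $\zeta$, so we may let $\zeta$ tend to zero. ∎

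We now explain the idea of the algorithm. An exchange from Lemma 2 keeps the number of trunks, but it may violate the bounds at all lower levels. We allow this and charge a quadratic fine for the relative excess. Convexity controls the first-order change of the fine. The second-order change is inversely proportional to the room available at a level, so it has a small sum over geometrically spaced levels. The few pieces that compete for levels with little room are guessed. At the end, we remove the small remaining excess by thinning the design.

Geometric grouping is familiar from bin packing [14]. Guessing combined with bounded exchanges is used for multi-budgeted matching in [5].

Since $n_\ell(X)$ is nonincreasing in $\ell$, we may replace $p_\ell$ by $\min_{h\le\ell}p_h$ without changing the feasible designs. For a piece $T$ define
$$e_\ell(T)=\begin{cases}n_\ell(T)-1,&T\text{ a trunk},\\ n_\ell(T),&T\text{ a feeder},\end{cases}$$
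and let $e_\ell(X)=\sum_{T\in X}e_\ell(T)$. For $T\in\mathcal T$, the value $e_\ell(T)$ lies in $[0,C]$ and is nonincreasing in $\ell$. A design with $r$ trunks is feasible exactly when $e_\ell(X)\le p_\ell-r$ for all $\ell$. Put
$$Q=\lceil6W^2/\varepsilon\rceil,\qquad\delta=\frac1{8CQ},\qquad S=\lceil MC/\delta^4\rceil,\qquad m=n+2|\mathcal F|,$$
and let $\varphi(z)=(\max\{z,0\})^2$.

The positive finite costs of designs of polynomial size lie strictly between $2^{-b}$ and $2^b$, for a computable integer $b$ that is polynomial in the input length.

**Algorithm 1**

**Step 1.** Compute the list $\mathcal T$. Perform Steps 2–5 for every $r\in\{1,\dots,\min\{p_k,|\mathcal F|\}\}$ and every power of two $G\in[2^{-b},2^b]$.

**Step 2.** Set $s_\ell=p_\ell-r$. Call level $\ell$ *tight* if $s_\ell<S$. Call a piece *scarce* if $e_\ell(T)>0$ at some tight level. Divide the other levels into ranges according to $\lfloor\log_{1+\delta}(s_\ell/S)\rfloor$, and let $\Lambda$ contain the lowest level of each range. Define
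$$\Phi(X)=\frac G{\delta^2}\sum_{\ell\in\Lambda}\varphi\Big(\frac{e_\ell(X)}{s_\ell}-1\Big),\qquad \Psi(X)=\operatorname{cost}(X)+\Phi(X).$$

**Step 3.** Perform Steps 4–5 for every multiset $B$ of fewer than $S$ scarce pieces from $\mathcal T$ that has at most $r$ trunks.

**Step 4.** Run the following local search.

- **Step 4.1.** Form $X$ from $B$ by adding one-leaf trunks until there are $r$ trunks.
- **Step 4.2.** Consider all exchanges that remove at most $M$ pieces of $X\setminus B$, add at most $M$ nonscarce pieces of $\mathcal T$, and preserve the number of trunks. If none lowers $\Psi(X)$ by more than $\varepsilon\Psi(X)/m$, go to Step 5.
- **Step 4.3.** Apply such an exchange. Choose a best route for every client, and discard the feeders outside $B$ that lie on none of these routes. Return to Step 4.2.

**Step 5.** Sort the pieces of $X$ in nonincreasing order of the last level at which $e_\ell(T)>0$, taking zero if there is none. For each residue modulo $Q$, form a candidate by *thinning* the pieces in positions with that residue. Thinning deletes a feeder. It reduces a trunk $K$ to the best path of a client that minimizes $t_K$.

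**Step 6.** Among all feasible candidates and the empty design, choose one of least cost and open its facilities.

The next theorem gives the guarantee of Algorithm 1.

**Theorem 3.** *Fix $W$, $\dim$ and $\varepsilon\in(0,1/50]$. Suppose that the clients have doubling dimension at most $\dim$, that $w_1/w_k\le W$, and that either $W=1$ or there are no penalties. Then Algorithm 1 runs in polynomial time, with $k$ part of the input. Its solution obeys every bound $p_\ell$ and costs at most $(1+16\varepsilon)\mathrm{OPT}$.*

*Proof.* There are polynomially many guesses and possible exchanges. Discarding unused feeders does not increase $\Psi$, and it keeps $|X\setminus B|\le n+|\mathcal F|$. Each iteration multiplies $\Psi$ by at most $1-\varepsilon/m$, and the positive values of $\Psi$ have polynomially bounded logarithms. So the running time is polynomial.

Let $Y$ be the design of Lemma 1, and put $V=\operatorname{cost}(Y)$. If $Y$ has no trunk, the empty design costs at most $V$. Otherwise let $r$ be its number of trunks. Take $V\le G<2V$, or $G=2^{-b}$ if $V=0$.

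The tight levels form a final segment of the levels, and every scarce piece has $e_\ell\ge1$ at the first of them. Hence $Y$ has fewer than $S$ scarce pieces. Let $B$ consist of these pieces, and let $X$ be the result of Step 4 for these guesses.

*The local optimum.* Apply Lemma 2 to $X$, $Y$ and $B$. There are at most $m$ groups, and each is an exchange considered in Step 4.2. Fix $\ell\in\Lambda$ and write
$$z=\frac{e_\ell(X)}{s_\ell}-1,\qquad z^*=\frac{e_\ell(Y)}{s_\ell}-1\le0,\qquad v_P=\frac{e_\ell(X_P)-e_\ell(X)}{s_\ell}.$$
Then
$$\sum_Pv_P=z^*-z,\qquad |v_P|\le\frac{MC}{s_\ell},\qquad \sum_P|v_P|\le z+2\le3+\varphi(z).$$
We have $\varphi(z+v)\le\varphi(z)+\varphi'(z)v+v^2$. Convexity gives $\varphi'(z)(z^*-z)\le\varphi(z^*)-\varphi(z)=-\varphi(z)$. Therefore
$$\sum_P\big(\varphi(z+v_P)-\varphi(z)\big)\le-\varphi(z)+\frac{MC}{s_\ell}\big(3+\varphi(z)\big)\le-(1-\varepsilon)\varphi(z)+\frac{3MC}{s_\ell}.$$

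The set $\Lambda$ has one level from each range, so $\sum_{\ell\in\Lambda}1/s_\ell\le2/(\delta S)$, whatever the value of $k$. Summing over $\Lambda$ gives
$$\sum_P\big(\Phi(X_P)-\Phi(X)\big)\le-(1-\varepsilon)\Phi(X)+\frac{6MCG}{\delta^3S}\le-(1-\varepsilon)\Phi(X)+\varepsilon G.$$
Add the inequality of Lemma 2 and use the stopping rule:
$$-\varepsilon\Psi(X)\le(1+\varepsilon)V+\varepsilon G-(1-\varepsilon)\Psi(X).$$

If $V>0$, this yields $\Psi(X)\le(1+6\varepsilon)V$. If $V=0$, it yields $\Psi(X)<2^{-b}$, and so $\operatorname{cost}(X)=0$. In both cases
$$\operatorname{cost}(X)\le(1+6\varepsilon)V,\qquad\Phi(X)\le2G.\tag{4}$$

*Feasibility.* At a tight level, $e_\ell(X)=e_\ell(B)\le s_\ell$. By (4), every $\ell\in\Lambda$ has $e_\ell(X)\le(1+2\delta)s_\ell$. For any nontight level $\ell$, let $\ell'\le\ell$ be the member of $\Lambda$ in its range. Monotonicity gives
$$e_\ell(X)\le e_{\ell'}(X)\le(1+2\delta)(1+\delta)s_\ell\le(1+4\delta)s_\ell.$$

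Thinning preserves the number of trunks and increases no $e_\ell$. Suppose that $e_\ell(X)>s_\ell$. The pieces with $e_\ell(T)>0$ form an initial segment of the order in Step 5, of length greater than $s_\ell/C$. Thinning any one of them lowers $e_\ell$ by at least one. So every residue lowers it by at least
$$\frac{s_\ell}{CQ}-1=8\delta s_\ell-1\ge4\delta s_\ell .$$
All $Q$ candidates are therefore feasible.

*Cost of thinning.* This is the single-path argument of [2]. Let $K'$ be a thinned trunk, obtained from the client $u$ that minimizes $t_K$. Every client $j$ satisfies
$$t_{K'}(j)\le d(j,u)+t_K(u)\le W\big(t_K(j)+t_K(u)\big)+t_K(u)\le3Wt_K(j).$$
By Property 2, a client whose route is affected still has a route of at most $3W^2$ times the old cost. A route is affected by at most two residues, and opening costs do not increase. Some candidate thus costs at most $(1+6W^2/Q)\operatorname{cost}(X)\le(1+\varepsilon)\operatorname{cost}(X)$.

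By (4) and Lemma 1, this is at most $(1+\varepsilon)(1+6\varepsilon)(1+7\varepsilon)\mathrm{OPT}\le(1+16\varepsilon)\mathrm{OPT}$. Property 4 completes the proof. ∎

## 3 Multilevel p-Median Problem with Arbitrary Nonincreasing Rates

In this section there are no penalties, and the ratio $w_1/w_k$ is unrestricted. We use the shifting technique [13] to cut the levels into blocks of comparable rates. Between two blocks, each client returns to its own location. This makes the blocks independent. The detour is cheap on average, because it is paid at the rate of the later block.

Fix $\varepsilon\in(0,1/50]$ and put $J=\lceil10/\varepsilon\rceil$.

**Algorithm 2**

**Step 1.** Perform Steps 2–4 for every $\theta\in\{0,\dots,J-1\}$.

**Step 2.** Let $\sigma_\ell$ be the largest number $2^{\theta+aJ}$, $a\in\mathbb Z$, that is at most $w_\ell$. The levels with the same value $\sigma_\ell$ form a *block*.

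**Step 3.** For each block, form an instance with all clients and with the facilities, opening costs and bounds of that block. Give level $\ell$ the rate $w_\ell+\sigma_\ell$. Solve this instance by Algorithm 1 with $W=2^J$.

**Step 4.** Open the facilities chosen for all blocks, and connect each client to a cheapest open path.

**Step 5.** Return the cheapest of the $J$ solutions.

**Theorem 4.** *Fix $\dim$ and $\varepsilon\in(0,1/50]$. Suppose that the clients have doubling dimension at most $\dim$, that the rates are positive and nonincreasing, and that there are no penalties. Then Algorithm 2 runs in polynomial time, with $k$ and the rates part of the input. Its solution obeys every bound $p_\ell$ and costs at most $(1+18\varepsilon)\mathrm{OPT}$.*

*Proof.* The rates in each block instance are nonincreasing and have ratio at most $2^J$, so Theorem 3 applies. Algorithm 1 is called at most $Jk$ times. Every level belongs to one block, so every bound holds.

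For a client $j$, concatenate its paths from the block solutions. Suppose that a block starts at level $\ell>1$. The connecting edge costs
$$w_\ell d(i_{\ell-1},i_\ell)\le w_\ell d(j,i_\ell)+\sigma_{\ell-1}d(j,i_{\ell-1}),$$
because $w_\ell<\sigma_{\ell-1}$. The first term is paid in the new block. The second is paid by the increase of the rates in the preceding block. Hence the combined solution costs at most the sum of the costs of the block solutions.

Conversely, restrict an optimal solution to each block. Bound the distance from a client to its first facility in the block by the distance travelled along its original path. An edge entering level $h$ is then charged at rate $w_h+\sigma_h$ in its own block. It is charged again at the first rate of every later block instance.

In the $a$-th later block, the original rates are less than $\sigma_h2^{-(a-1)J}$, and Step 3 at most doubles them. The total rate charged to the edge is therefore at most $w_h+5\sigma_h$.

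The average of $\sigma_h$ over $\theta$ is at most $2w_h/J$. So for some $\theta$, the optima of the block instances sum to at most $(1+10/J)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. Theorem 3 now gives the factor $(1+\varepsilon)(1+16\varepsilon)\le1+18\varepsilon$. ∎

## 4 Multilevel p-Median Problem with Submodular Penalties or Partial Bounds

We close with two limits on the model. First, let the rejected set $U$ pay $h(U)$ for a nonnegative monotone submodular function $h$, as in [16]. Second, call a bound *partial* if it counts only a prescribed subset of its level.

We use a theorem of Svitkina and Fleischer [19]. On a ground set of size $n$, polynomially many value queries do not suffice to approximate $\min\{h(U):|U|\ge t\}$ within $o(\sqrt{n/\ln n})$, even for monotone submodular $h$.

**Proposition 5.** *The following hold on a line, with equal rates and zero opening costs.*

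1. *With submodular penalties, polynomially many value queries do not suffice for a ratio of $o(\sqrt{n/\ln n})$, even if $k=1$.*
2. *With one partial bound per level and no penalties, the problem is NP-hard to approximate within $k^{1-\gamma}$, for every fixed $\gamma\in(0,1)$.*

*Proof.* (1) We may assume $t<n$. Place the clients at spacing $h(\mathcal D)+1$, put a facility at each, and set $w_1=1$ and $p_1=n-t$. Serving a client from another location costs more than rejecting everyone. The problem is therefore to choose at least $t$ rejected clients of least penalty.

(2) Take a 3-SAT formula with $n$ variables and $c$ clauses, each on three distinct variables. Put $R=(2cn)^{\lceil1/\gamma\rceil}$ and $k=Rc$, and let all rates be 1.

Variable $v$ has two sites, at $(R+2)v$ and $(R+2)v+1$, which stand for its truth values. It has a client at the first site. Every site has a facility of every level. Assign the clauses to the levels by repeating their list $R$ times. At the level of a clause, at most two of the three facilities at the sites that falsify its literals may be opened.

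A satisfying assignment gives a solution of cost at most $n$, in which each client stays at one site through all levels.

Suppose that the formula is unsatisfiable. A client that leaves its own two sites pays at least $R$. If none leaves, then some client changes site within each repetition of the list, since otherwise the occupied sites would satisfy every clause. The cost is again at least $R$. The gap is $R/n=k/(cn)>k^{1-\gamma}$. ∎

Thus the scheme depends on each bound counting its whole level. This is what makes the counts monotone in $\ell$, and what lets one thinning step repair all levels at once. It remains open whether linear penalties can be combined with unequal rates, and whether the results extend to planar graphs.
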